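\documentclass[10pt,a4paper]{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\title{A short proof of the Griesmer bound for binary nonlinear codes
of distance $2^r-2^s$ or $2^r-2^s-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bellini, Guerrini, Meneghetti and Sala proved that binary systematic codes of
minimum distance $2^r$, $2^r-1$, $2^r-2^s$ or $2^r-2^s-1$ satisfy the Griesmer
bound. We give a short, self-contained proof. For distance $2^r-2^s$, Plotkin's
count on one subcode falls short of the Griesmer sum by a finite part of the
series $\frac12+\frac14+\cdots$, hence by less than one, and the length is an
integer. A parity bit gives the remaining case. The proof does not need the code
to be systematic. It also works over an alphabet of $q$ symbols when the distance
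is $aq^l-bq^s$, with $1\le a\le q$, $0\le b<q$ and $0\le s\le l$.
\end{abstract}

\section{Introduction}

Let $q\ge2$ and $k,d\ge1$ be integers. By an $(n,M,d)_q$-code we mean a set of
$M$ words of length $n$, over an alphabet of $q$ symbols, any two of which differ
in at least $d$ coordinates.

\begin{definition}
An $(n,q^k,d)_q$-code is \emph{systematic} if every word of length $k$ is the
prefix of exactly one codeword.
\end{definition}

Write $N_q(M,d)$ for the least $n$ for which there is an $(n,M,d)_q$-code, and
$S_q(k,d)$ for the least $n$ for which there is a systematic $(n,q^k,d)_q$-code.
Then
\[
N_q(q^k,d)\le S_q(k,d).
\]
A lower bound on $N_q(q^k,d)$ applies to every code with at least $q^k$ words and
minimum distance at least $d$. The Griesmer bound \cite{Gri60,SS65} says that a
\emph{linear} code over $\mathbb{F}_q$ of dimension $k$ and minimum distance $d$
has length at least
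\[
g_q(k,d):=\sum_{i=0}^{k-1}\left\lceil\frac{d}{q^i}\right\rceil .
\]
Bellini \cite{Bel13} extended it to systematic codes of small distance. Bellini,
Guerrini, Meneghetti and Sala showed that it can fail for systematic codes, and
their main result \cite[Theorem~6 and Corollary~3]{BGMS15} gives four families of
distances for which it does not.

\begin{theorem}[Bellini, Guerrini, Meneghetti, Sala]\label{thm:main}
Let $d=2^r$ or $d=2^r-1$ with $r\ge1$, or let $d=2^r-2^s$ or $d=2^r-2^s-1$ with
$r>s\ge1$. Then $S_2(k,d)\ge g_2(k,d)$ for every $k\ge1$.
\end{theorem}

Their proof reduces to small $k$ by a minimal counterexample, and settles $d=2^r$
with the Plotkin bound. For $d=2^r-2^s$ it compares the ratio $n/d$ of a supposed
counterexample with $g_2(k,2^r)/2^r$, repeats the code many times, and lowers the
distance of the result to a power of two. This takes three arithmetic lemmas on
$g_2$, and four in the journal version by Guerrini, Meneghetti and Sala
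\cite[Lemmas~16--19 and Theorem~20]{GMS16}.

The tools used below, shortening and counting distances coordinate by coordinate,
go back to Plotkin \cite{Plo60}, and they have been compared with the Griesmer
bound before. For binary codes with eight words this is done in
\cite[Proposition~30]{GMS16}. Ball, Lavrauw and Popatia
\cite[Theorem~9 and Corollary~10]{BLP24} obtain the inequality of
Lemma~\ref{lem:count} for additive codes, and point out that it differs from the
Griesmer bound only in the position of the ceiling. The closest work is that of
Alderson \cite[Theorem~2.3 and Proposition~5.6]{Ald26}. He shortens an arbitrary
code to $q^2$ words, or a binary one to eight words, and applies the Plotkin bound,
with a parity bit for odd binary distances. This gives the Griesmer bound for
$d\le q^2$ and, when $q=2$, for $d\le8$.

What we add is the observation that, for $d=2^r-2^s$, after shortening to at most
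$2^r$ words the ceilings in the Griesmer sum contribute less than one \emph{in
total}. This makes the arithmetic lemmas, the comparison of ratios, the repeated
codes, the lowering of the distance and the separate treatment of $d=2^r$ all
unnecessary.

Section~\ref{sec:count} contains the count. In Section~\ref{sec:binary} we deduce
Theorem~\ref{thm:main}, with $N_2(2^k,d)$ in place of $S_2(k,d)$.
Section~\ref{sec:qary}, which is not needed for Theorem~\ref{thm:main}, carries
the argument over to other alphabets. None of the proofs relies on a cited result.

\section{A lower bound on the length of any code}\label{sec:count}

The next lemma is the Plotkin bound for a shortened code. It is classical, and we
prove it to keep the argument self-contained.

\begin{lemma}\label{lem:count}
If an $(n,q^k,d)_q$-code exists and $1\le m\le k$, then
\[
n\ge k-m+\sum_{i=0}^{m-1}\frac{d}{q^i}.
\]
\end{lemma}

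\begin{proof}
Clearly $n\ge k$. By the pigeonhole principle, some $M=q^m$ codewords agree in
the first $k-m$ coordinates. Add up the distances over all ordered pairs of these
words. The first $k-m$ coordinates contribute nothing. Any other coordinate, in
which the $q$ symbols occur $M_1,\dots,M_q$ times, contributes
$M^2-\sum_j M_j^2\le M^2(1-1/q)$, by the Cauchy--Schwarz inequality. Hence
\[
M(M-1)\,d\le(n-k+m)\,M^2(1-1/q),
\]
that is, $n-k+m\ge d\,(1-q^{-m})/(1-q^{-1})=\sum_{i=0}^{m-1}d/q^i$. \qed
\end{proof}

\section{Distances for which the Griesmer bound holds for all codes}

\subsection{The case $q=2$, $d=2^r-2^s$}\label{sec:binary}

\begin{theorem}\label{thm:binary}
Let $d=2^r-2^s$ with integers $r>s\ge0$. Then $N_2(2^k,d)\ge g_2(k,d)$ for every
$k\ge1$.
\end{theorem}

\begin{proof}
Take an $(n,2^k,d)_2$-code and put $m=\min(k,r)$. Since $d<2^r$, the last $k-m$
terms of $g_2(k,d)$ are equal to $1$. For $i<m$, rounding up
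$d/2^i=2^{r-i}-2^{s-i}$ adds nothing if $i\le s$, and adds $2^{s-i}$ if $i>s$.
Therefore Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:gap}
g_2(k,d)-n\;\le\;
\sum_{i=0}^{m-1}\left(\left\lceil\frac{d}{2^i}\right\rceil-\frac{d}{2^i}\right)
\;=\;\sum_{s<i<m}2^{s-i}\;<\;1 .
\end{equation}
The left-hand side is an integer, so $n\ge g_2(k,d)$. \qed
\end{proof}

We pass to odd distances by the usual parity extension, as in
\cite[Corollary~3]{BGMS15}.

\begin{corollary}\label{cor:odd}
Let $d=2^r-2^s-1$ with integers $r>s\ge1$. Then $N_2(2^k,d)\ge g_2(k,d)$ for
every $k\ge1$.
\end{corollary}

\begin{proof}
Append a parity bit to each word of an $(n,2^k,d)_2$-code. All distances become
even, and hence at least $d+1$, because $d$ is odd. By Theorem~\ref{thm:binary},
\[
n+1\ge g_2(k,d+1)\ge g_2(k,d)+1,
\]
where the second inequality holds because the first term of the sum grows by one
and no term decreases. \qed
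\end{proof}

Since $2^r=2^{r+1}-2^r$ and $2^r-1=2^r-2^0$, Theorem~\ref{thm:binary} and
Corollary~\ref{cor:odd} cover all four families of distances. As
$S_2(k,d)\ge N_2(2^k,d)$, the proof of Theorem~\ref{thm:main} is complete.

\begin{remark}
The total rounding error in \eqref{eq:gap} also shows where the argument stops.
The first even distance not covered is $10$. For $k=m=4$, and $d=10$ or $d=18$,
the error is $\frac12+\frac34$, which leaves room for a code of length
$g_2(4,d)-1$. Such codes exist: they are the $(19,16,10)_2$-code and the
systematic $(34,16,18)_2$-code of \cite[Section~5]{BGMS15}.
\end{remark}

\subsection{The case $d=aq^l-bq^s$}\label{sec:qary}

Over a larger alphabet the same geometric series allows for two coefficients.

\begin{theorem}\label{thm:qary}
Let $q\ge2$ and $d=aq^l-bq^s\ge1$, with integers $1\le a\le q$, $0\le b<q$ and
$0\le s\le l$. Then $N_q(q^k,d)\ge g_q(k,d)$ for every $k\ge1$.
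\end{theorem}

\begin{proof}
Take an $(n,q^k,d)_q$-code and put $m=\min(k,l+1)$. Since $d\le q^{l+1}$, the
last $k-m$ terms of $g_q(k,d)$ are equal to $1$. For $i<m$ the number $aq^{l-i}$
is an integer, so rounding up $d/q^i=aq^{l-i}-bq^{s-i}$ adds at most $bq^{s-i}$,
and it adds nothing if $i\le s$. By Lemma~\ref{lem:count},
\[
g_q(k,d)-n\;\le\;(q-1)\sum_{s<i<m}q^{s-i}\;<\;1 ,
\]
and again the left-hand side is an integer. \qed
\end{proof}

\begin{remark}
The choice $b=0$ gives the distances $aq^l$, treated for systematic codes in
\cite[Theorem~5]{BGMS15}. The choice $l=1$, $s=0$, $a=\lceil d/q\rceil$,
$b=aq-d$ gives every $d\le q^2$. This is Alderson's range \cite{Ald26}, and it
contains the range $d\le2q$ of \cite[Theorem~3]{BGMS15}.
\end{remark}

\section{Conclusions}

The theorem of Bellini, Guerrini, Meneghetti and Sala follows from one count of
distances, one geometric series and a parity bit. The systematic structure plays
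no part: a binary code with at least $2^k$ words has length at least $g_2(k,d)$
whenever its minimum distance $d$ is
\begin{enumerate}
\item $2^r-2^s$ with $r>s\ge0$, which includes $2^r$ and $2^r-1$, or
\item $2^r-2^s-1$ with $r>s\ge1$.
\end{enumerate}
By Theorem~\ref{thm:qary}, the hypothesis that the code is systematic can also be
dropped for their two $q$-ary families, $d\le2q$ and $d=aq^l$ with $1\le a<q$.

\end{document}
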